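\documentclass[a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}

\newtheorem{Ass}{Assumption}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{theo}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\Cn}{\mathcal{C}_n}
\newcommand{\Tn}{\mathcal{T}_n}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\ff}{\mathbf{f}}

\title{Consistency of input-output aggregation without coverings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fischer and Mougeot combine several estimators by means of a kernel that
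compares both the inputs and the predictions made at these inputs. They obtain
exponential consistency bounds in regression and in classification by extending
the covering argument of Devroye and Krzy\.zak.

We give a short proof of these bounds that uses no covering. One inequality,
which comes from exchanging two integrals, controls the bias, the variance and
the influence of an observation. Both losses are dominated by the same random
variable, so that a single application of McDiarmid's inequality gives both
theorems, with better constants. The proof holds for every regular kernel and
every distribution of the data. It covers all the bandwidth sequences for which
the original statement is true: a condition left implicit there, automatic for
bounded bandwidths, is shown to be necessary.
\end{abstract}

\bigskip

\emph{Keywords: Aggregation, kernel regression, classification, universal
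consistency, exponential bounds.}\\

\emph{AMS classification: 62G08, 62G20, 62H30}

\section{Introduction}

When several predictors are available for the same problem, one way of combining
them is to let them decide which training examples resemble a new point, and
then to average the responses of these examples. This idea is due to
\citet{Moj} in classification. It was carried over to regression by
\citet{Cobra}, and a kernel version is studied by \citet{Has}. To limit the harm
done by a poor predictor, \citet{FM} let the weights depend on the inputs too.
Their main result is that the $L^1$ error in regression, and the excess risk in
classification, exceed a given level only with exponentially small probability,
whatever the distribution of the data.

For ordinary kernel estimates, bounds of this kind go back to \citet{DK}; see
also \citet[Chapter~10]{DGL} and \citet[Chapter~23]{GKKW}. They do not apply
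directly to the combined estimator, which has two unrelated bandwidths, and
\citet{FM} therefore adapt the whole argument. The space is covered by countably
many balls with bounded overlap, which yields a covering lemma in two parts. The
expected error is cut into four terms by means of a continuous approximation of
the regression function. The last term requires a second covering, and a tail
estimate that reuses the first three terms. Finally, the random denominator is
handled by a separate deviation bound. These are the closest proofs that we know
of. Related bounds for averaging operators are obtained with nets by \citet{Ald}
and \citet{AC}.

Our purpose is to show that most of these steps can be removed. Instead of
choosing a family of balls, we integrate over all positions of one ball. The
resulting inequality holds for an arbitrary test function, and it replaces both
parts of the covering lemma as well as the second covering. We work on a single
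compact set given by Lusin's theorem, which leaves one bias term, one variance
term and no tail estimate. An algebraic identity disposes of the random
denominator, and shows that the quantity classically used to bound the
classification loss bounds the regression loss too.

Several ingredients are borrowed. Normalizing by the expected kernel weight and
then using bounded differences is the strategy of \citet{DK} and \citet{DGL}.
The comparison with a ball of half the radius underlies their covering lemma,
and appears on its own in \citet[Corollary~3.3]{AC}. The classification part of
Lemma~\ref{lem:loss} is the argument of \citet[Theorem~2.3]{DGL}. The functional
$N$ below is a Wiener amalgam norm, and it is well known that such norms can be
written either as sums or as integrals \citep{Heil}. The only results that we
use without proof, apart from basic integration theory, are Lusin's theorem and
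McDiarmid's inequality.

Section~\ref{sec:def} recalls the estimator, and Section~\ref{sec:main} states
the theorems together with the steps leading to them. An extension to bandwidth
matrices is described in Section~\ref{sec:persp}. The proofs are in
Section~\ref{sec:proofs}, and the Annex shows that the bandwidth condition is
needed.

\section{Notation and definition of the estimator}\label{sec:def}

The observations $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of a pair
$(X,Y)\in\R^d\times[0,1]$. We write $\mu$ for the law of $X$, and
$\eta:\R^d\to[0,1]$ for a Borel version of $\E[Y|X=x]$. In classification,
$Y\in\{0,1\}$, and the Bayes rule $\psi^\star=\I_{\{\eta>1/2\}}$ has error
probability $L^\star$. Norms are Euclidean, and $B(v,r)$ is the closed ball with
center $v$ and radius $r$.

The initial estimators are the coordinates of a fixed Borel map
$\ff:\R^d\to\R^p$. They need not be consistent, continuous or bounded. The
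kernel is a Borel function $K:\R^{d+p}\to[0,\infty)$ which satisfies the
following assumption throughout.

\begin{Ass}[Regular kernel]\label{ass:K}
For some $c>0$ and $\rho>0$,
\[
K\geq c\,\I_{B(0,\rho)}\qquad\text{and}\qquad
\int\sup_{B(v,\rho)}K\;dv<\infty .
\]
\end{Ass}

Let $U\subset\R^{d+p}$ be the open ball with center $0$ and radius $\rho/2$, and
let $|U|$ be its volume. For $\varphi:\R^{d+p}\to[0,\infty)$, set
\[
N(\varphi)=\frac1{c|U|}\int\sup_{v+U}\varphi\;dv,
\qquad\text{and let}\qquad R=N(K)<\infty .
\]
The integrand is measurable, because it exceeds a level $a$ exactly on the open
set $\{\varphi>a\}+U$. Since $\sup_{v+U}K\geq K(s)$ for all $v\in s+U$, the
kernel is bounded: $K\leq cR$.

Given deterministic bandwidths $\alpha=\alpha_n>0$ and $\beta=\beta_n>0$, put
\[
z(x)=\Big(\frac x\alpha,\frac{\ff(x)}\beta\Big),\qquad
k(x,u)=K\big(z(u)-z(x)\big).
\]
We use the conventions $0/0=0$ and $a/0=\infty$ for $a>0$.

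\begin{defi}[\citealp{FM}]
The combined regression estimator and the combined classifier are
\[
\Tn(x)=\frac{\sum_{i=1}^nY_i\,k(x,X_i)}{\sum_{i=1}^nk(x,X_i)}
\qquad\text{and}\qquad
\Cn(x)=\I_{\{\Tn(x)>1/2\}} .
\]
\end{defi}

The error probability of $\Cn$, conditionally on the sample, is denoted by
$L_n$.

\section{Main results}\label{sec:main}

The bandwidths are required to satisfy, as $n\to\infty$,
\begin{equation}\label{eq:H}
\alpha\to0\qquad\text{and}\qquad n\alpha^d\min(1,\beta)^p\to\infty .
\end{equation}

\begin{theo}[Regression case]\label{theo:reg}
Assume \eqref{eq:H} and let $\e>0$. For all sufficiently large $n$,
\[
\P\left(\int|\eta-\Tn|\,d\mu>\e\right)\leq\exp\left(-\frac{n\e^2}{8R^2}\right).
\]
\end{theo}

\begin{theo}[Classification case]\label{theo:class}
Assume \eqref{eq:H} and let $\e>0$. For all sufficiently large $n$,
\[
\P(L_n-L^\star>\e)\leq\exp\left(-\frac{n\e^2}{8R^2}\right).
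\]
\end{theo}

The bound in Theorems~3.1 and~3.2 of \citet{FM} is
$2\exp(-n\e^2/(32R_0^2))$, where
$R_0=\frac{\kappa}{c|U|}\int\sup_{B(v,\rho)}K\,dv$ and $\kappa\geq1$ is the
overlap number of their covering. It follows from ours, since $R\leq R_0$.

\begin{rem}\label{rem:beta}
The hypothesis printed in \citet{FM} is that $\alpha\to0$ and
$n\alpha^d\beta^p\to\infty$. This is equivalent to \eqref{eq:H} when $\beta$ is
bounded, which the count of balls in their Section~6.3 tacitly assumes.
Condition \eqref{eq:H} also allows unbounded $\beta$. For every pair of
sequences satisfying the printed hypothesis but not \eqref{eq:H}, both
statements are false, as shown in the Annex.
\end{rem}

To prove the theorems, we introduce the deterministic weights
\[
w(x,u)=\frac{k(x,u)}{m(x)},\qquad\text{where}\quad m(x)=\int k(x,u)\,\mu(du).
\]
Lemma~\ref{lem:avg} below shows that $m>0$ outside a $\mu$-null set, which we
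disregard. Let
\[
A_n(x)=\frac1n\sum_{i=1}^nY_i\,w(x,X_i),\qquad
A_n'(x)=\frac1n\sum_{i=1}^n(1-Y_i)\,w(x,X_i),
\]
and
\[
\Delta_n=|A_n-\eta|+|A_n'-(1-\eta)| .
\]
This function has no random denominator, and it dominates both losses.

\begin{lem}\label{lem:loss}
Wherever $m>0$, we have
\[
|\Tn-\eta|\leq\Delta_n\qquad\text{and}\qquad
|2\eta-1|\,\I_{\{\Cn\neq\psi^\star\}}\leq\Delta_n .
\]
\end{lem}

As both left-hand sides are at most $1$, it is enough to study $\Delta_n$ on a
set of nearly full measure.

\begin{pro}\label{pro:mean}
Let $Q\subset\R^d$ be a compact set such that $\eta|_Q$ is continuous and
$\ff|_Q$ is bounded. Under \eqref{eq:H},
\[
\limsup_{n\to\infty}\;\E\int_Q\Delta_n\,d\mu\leq2R\,\mu(Q^c).
\]
\end{pro}

The proposition, and the concentration of $\int_Q\Delta_n\,d\mu$ around its
mean, both come from the next inequality.

\begin{lem}[Averaging lemma]\label{lem:avg}
For every Borel function $\varphi:\R^{d+p}\to[0,\infty)$ and every
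$t\in\R^{d+p}$,
\begin{equation}\label{eq:avg}
\int\frac{\varphi(t-z(x))}{m(x)}\,\mu(dx)\leq N(\varphi).
\end{equation}
In particular, $m>0$ $\mu$-almost everywhere, and
\begin{equation}\label{eq:infl}
\int w(x,u)\,\mu(dx)\leq R\qquad\text{for every }u\in\R^d .
\end{equation}
\end{lem}

\begin{rem}
The estimates in the proof depend on $\ff$ only through a bound on $\ff|_Q$. If
the initial estimators take values in $[0,1]$, then $Q$ can be chosen from $\mu$
and $\eta$ alone, and the theorems hold from an index $n_0$ that does not depend
on $\ff$. By conditioning, they remain valid when such estimators vary with $n$
and are trained on an independent sample, as in the sample-splitting scheme of
\citet{FM}.
\end{rem}

\section{Perspectives}\label{sec:persp}

With $p=0$, our argument proves the classical exponential bounds for kernel
regression with responses in $[0,1]$ and for the kernel classification rule.

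It also applies to the bandwidth matrices suggested by \citet{FM}, because
Lemma~\ref{lem:avg} holds for any Borel map $z$. Take $z(x)=H^{-1}(x,\ff(x))$,
where $H=H_n$ is a deterministic invertible matrix with operator norm
$\|H\|\to0$ and $n|\det H|\to\infty$. Only Section~\ref{sec:mean} changes. In
the bias term, $\alpha$ becomes $\|H\|$. In the variance term, the box becomes
$H^{-1}B(0,r)$, where $r$ bounds $\|(x,\ff(x))\|$ on $Q$, and the set
$H^{-1}B(0,r)+U\subset H^{-1}B(0,r+\rho\|H\|)$ has volume
$O(1/|\det H|)=o(n)$. Both theorems thus hold with the same $R$. Bandwidths
selected from the sample used in the combination step are not covered by this
argument.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:loss}}

We have $\Tn\,(A_n+A_n')=A_n$, including when $A_n=A_n'=0$. Hence
\[
\Tn-\eta=(1-\Tn)(A_n-\eta)-\Tn\big(A_n'-(1-\eta)\big),
\]
and the first inequality follows from $0\leq\Tn\leq1$. If $\Cn\neq\psi^\star$,
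exactly one of the numbers $A_n-A_n'$ and $2\eta-1$ is positive, so that
$|2\eta-1|\leq|A_n-A_n'-(2\eta-1)|\leq\Delta_n$. \qed

\subsection{Proof of the averaging lemma \ref{lem:avg}}

For $v\in\R^{d+p}$, let $S_v=\{x:t-z(x)\in v+U\}$. If $x,u\in S_v$, then
$\|z(u)-z(x)\|<\rho$, and so $k(x,u)\geq c$. Thus $m\geq c\,\mu(S_v)$ on $S_v$,
which gives
\[
\int_{S_v}\frac{\varphi(t-z(x))}{m(x)}\,\mu(dx)\leq\frac1c\,\sup_{v+U}\varphi .
\]
(If $\mu(S_v)=0$, the left-hand side is zero.) Now integrate in $v$. For each
$x$, the set $\{v:x\in S_v\}$ has volume $|U|$, so Tonelli's theorem yields
\eqref{eq:avg}.

Taking $t=0$ and $\varphi=\I_{B(0,j)}$ for $j=1,2,\dots$ shows that $1/m$ is
finite $\mu$-almost everywhere. Taking $t=z(u)$ and $\varphi=K$ gives
\eqref{eq:infl}. \qed

\subsection{Proof of Proposition \ref{pro:mean}}\label{sec:mean}

Replacing $Y$ by $1-Y$ exchanges the two terms of $\Delta_n$, so it suffices to
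show that $\limsup_n\E\int_Q|A_n-\eta|\,d\mu\leq R\,\mu(Q^c)$. Since
$\int w(x,u)\,\mu(du)=1$ and $w(x,u)\leq cR/m(x)$,
\[
\E A_n(x)-\eta(x)=\int\big(\eta(u)-\eta(x)\big)\,w(x,u)\,\mu(du),
\qquad
\operatorname{Var}A_n(x)\leq\frac{\E[w(x,X)^2]}n\leq\frac{cR}{n\,m(x)} .
\]
By the Cauchy--Schwarz inequality and Tonelli's theorem,
\begin{equation}\label{eq:bv}
\E\int_Q|A_n-\eta|\,d\mu\leq
\left(\frac{cR}n\int_Q\frac{d\mu}m\right)^{1/2}+\int b_n\,d\mu,
\end{equation}
where $b_n(u)=\int_Q|\eta(u)-\eta(x)|\,w(x,u)\,\mu(dx)$.

\paragraph{Variance.}
Let $\ell>0$ bound the absolute values of the coordinates of $(x,\ff(x))$ on
$Q$. Apply \eqref{eq:avg} with $t=0$ to the indicator of the box
$[-\ell/\alpha,\ell/\alpha]^d\times[-\ell/\beta,\ell/\beta]^p$. By \eqref{eq:H},
\[
\int_Q\frac{d\mu}m\leq\frac1{c|U|}
\Big(\frac{2\ell}\alpha+\rho\Big)^d\Big(\frac{2\ell}\beta+\rho\Big)^p=o(n),
\]
so the first term on the right of \eqref{eq:bv} tends to $0$.

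\paragraph{Bias.}
For $u\notin Q$, we have $b_n(u)\leq R$ by \eqref{eq:infl}. For $u\in Q$, we use
the modulus of continuity $\omega$ of $\eta|_Q$, which is nondecreasing, is at
most $1$, and tends to $0$ at $0$ because $Q$ is compact. As
$\|u-x\|\leq\alpha\|z(u)-z(x)\|$, inequality \eqref{eq:avg} with $t=z(u)$ and
$\varphi(s)=\omega(\alpha\|s\|)K(s)$ gives
\[
b_n(u)\leq\frac1{c|U|}\int\omega\big(\alpha(\|v\|+\rho)\big)\,\sup_{v+U}K\;dv .
\]
This bound does not depend on $u\in Q$, and it tends to $0$ by dominated
convergence. Therefore $\limsup_n\int b_n\,d\mu\leq R\,\mu(Q^c)$. \qed

\subsection{Proof of the main theorems}

We use two standard results.
\begin{itemize}
\item \emph{Lusin's theorem} \citep[Section~1.2]{EG}. If $h:\R^d\to\R^q$ is
Borel and $\delta>0$, there is a compact set $Q$ with $\mu(Q^c)<\delta$ such
that $h|_Q$ is continuous.
\item \emph{McDiarmid's inequality} \citep{McD}. If a measurable function $F$ of
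$n$ independent variables changes by at most $a$ when any one of them is
changed, then $\P(F-\E F\geq s)\leq\exp(-2s^2/(na^2))$ for all $s>0$.
\end{itemize}

Apply Lusin's theorem to $h=(\eta,\ff)$ to obtain a set $Q$ as in
Proposition~\ref{pro:mean} with $(1+2R)\,\mu(Q^c)<\e/2$, and put
\[
F_n=\mu(Q^c)+\int_Q\Delta_n\,d\mu .
\]
By the proposition, $\E F_n\leq\e/2$ for all large $n$. By Lemma~\ref{lem:loss},
\[
\int|\eta-\Tn|\,d\mu\leq F_n
\qquad\text{and, in classification,}\qquad
L_n-L^\star=\int|2\eta-1|\,\I_{\{\Cn\neq\psi^\star\}}\,d\mu\leq F_n .
\]
The equality holds because a classifier $\psi$ errs at $x$ with probability
$\eta(x)-\psi(x)(2\eta(x)-1)$.

An observation $(u,y)$ contributes the vector $(y,1-y)\,w(x,u)/n$ to
$(A_n(x),A_n'(x))$, and this vector has $\ell^1$ norm $w(x,u)/n$. Replacing the
observation by $(u',y')$ thus changes $\Delta_n(x)$ by at most
$(w(x,u)+w(x,u'))/n$. By \eqref{eq:infl}, it changes $F_n$ by at most $2R/n$.
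McDiarmid's inequality then gives, for all large $n$,
\[
\P(F_n>\e)\leq\P(F_n-\E F_n\geq\e/2)\leq\exp\left(-\frac{n\e^2}{8R^2}\right).
\]
This proves Theorems~\ref{theo:reg} and~\ref{theo:class}. \qed

\section{Annex}

We justify the last claim of Remark~\ref{rem:beta}. Suppose that $\alpha\to0$
and $n\alpha^d\beta^p\to\infty$, but that \eqref{eq:H} fails. An example is
$d=p=1$, $\alpha=1/n$, $\beta=n$. Since
$n\alpha^d\min(1,\beta)^p=\min(n\alpha^d,n\alpha^d\beta^p)$, there is a finite
$M$ such that $n\alpha^d\leq M$ along a subsequence.

Take $K=\I_{B(0,1)}$, $\ff\equiv0$, $X$ uniform on $[0,1]^d$ and $Y\equiv1$.
Then $\Tn(x)$ and $\Cn(x)$ equal $1$ if some $X_i$ lies within distance $\alpha$
of $x$, and $0$ otherwise. Both losses are therefore equal to
\[
V_n=\mu\Big\{x:\min_i\|X_i-x\|>\alpha\Big\}.
\]
When $2\alpha<1$, we have $\E V_n\geq(1-(2\alpha)^d)^n$, and along the
subsequence the lower limit of this quantity is at least $\exp(-2^dM)>0$. As
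$V_n\leq1$, it does not tend to $0$ in probability, so neither exponential bound
can hold, whatever the constants. Giving another fixed value to $0/0$ in $\Tn$
does not help: the same example applies, with $Y\equiv0$ if that value is $1$.

\end{document}
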